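# Finding an interior point in the optimal face: a proof by Cramer's rule

Claude

*Autonomous unpublished manuscript*

Mehrotra and Ye considered linear programs with $n$ variables and rational data of length $L$, solved by an $O(n^3L)$ interior-point algorithm whose iterates are feasible and satisfy $x_js_j\geqslant\Omega(1/n)\,x^{\mathrm T}s>0$. They showed that such an algorithm, followed by one Gaussian elimination, finds the optimal partition and a point in the relative interior of the primal and dual optimal faces in $O(n^3L)$ arithmetic operations. We give a short, self-contained proof of this theorem. It rests on the observation that a suitable grid cell containing a late iterate also contains an exactly complementary solution. The proof needs only weak duality and Cramer's rule. In particular, it does not use the Goldman–Tucker theorem or strong duality.

*Key words:* Linear programming, interior-point methods, optimal partition, strict complementarity, finite termination.

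## 1. Introduction

Given $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$ and $c\in\mathbb Q^n$, we study the pair of linear programs

$$\text{(LP)}\qquad \min\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax=b,\ \ x\geqslant0,$$

$$\text{(LD)}\qquad \max\ b^{\mathrm T}y\quad\text{s.t.}\quad A^{\mathrm T}y+s=c,\ \ s\geqslant0.$$

We make no assumption on the rank of $A$. A point $z=(x,y,s)$ is *feasible* if it satisfies the constraints of both programs. Its *gap* is then

$$g=c^{\mathrm T}x-b^{\mathrm T}y=x^{\mathrm T}s\geqslant0. \tag{1}$$

A feasible point is *complementary* if its gap is zero, and *strictly complementary* if in addition $x+s>0$.

Suppose that $(\hat x,\hat y,\hat s)$ is strictly complementary, and put $\sigma^*=\{j:\hat x_j>0\}$. By (1), feasible solutions of (LP) and (LD) satisfy $c^{\mathrm T}x-c^{\mathrm T}\hat x=x^{\mathrm T}\hat s$ and $b^{\mathrm T}\hat y-b^{\mathrm T}y=\hat x^{\mathrm T}s$. The two optimal faces are therefore

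$$\Theta_{\mathrm p}=\{x\text{ feasible}: x_j=0\text{ for }j\notin\sigma^*\},\qquad \Theta_{\mathrm d}=\{(y,s)\text{ feasible}: s_j=0\text{ for }j\in\sigma^*\}.$$

Thus $\sigma^*$ consists of the indices that are positive somewhere on $\Theta_{\mathrm p}$, and does not depend on the point chosen. Together with its complement it forms the *optimal partition*. A strictly complementary point satisfies the remaining inequalities of both faces strictly, so it lies in their relative interiors. We shall not assume that such a point exists; the proof will produce one.

Many interior-point algorithms generate feasible iterates with

$$x_j^ks_j^k\geqslant\frac{\gamma}{n}\,(x^k)^{\mathrm T}s^k>0\qquad\text{for all }j, \tag{2}$$

where $\gamma>0$ is a constant (see Güler and Ye [7]). Let $L$ be the input length. As usual, an *$O(n^3L)$ algorithm* is one that, for each constant $C$, reduces the gap below $2^{-CL}$ in $O(n^3L)$ arithmetic operations. Building on Ye [14], Mehrotra and Ye [11, Theorems 1 and 3] proved two facts about any $O(n^3L)$ algorithm satisfying (2). Within $O(n^3L)$ operations, the set $\{j:x_j^k\geqslant s_j^k\}$ equals $\sigma^*$. Within the same bound, Gaussian elimination on the corresponding columns turns the iterate into a strictly complementary point. This is the result that we prove again.

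The proof in [11] reaches the optimal partition in three steps:

1. The theorem of Goldman and Tucker [6] supplies a strictly complementary solution.
2. Bounds on the size of basic solutions give, for each $j$, an optimal solution in which $x_j$ or $s_j$ is at least $2^{-L}$.
3. An orthogonality identity transfers these bounds to the iterate.

The books [12, 15] follow this plan. So do the simplest accounts known to us, those of Terlaky [13] and of Mehlhorn and Saxena [10, Section 5]. The former obtains the first step from the existence and convergence of the central path. The latter quotes it and then derives a quantitative version.

We replace all three steps by one rounding argument. Place the iterate in a cell of the grid of mesh $1/q$, and move it inside the cell, without increasing the gap, until its denominators are small. The gap is a *linear* function of $z$, so it is now a fraction whose denominator is $q$ times a subdeterminant. For a suitable $q$ it must be zero. The complementary point so obtained is close to the iterate, and this forces it to be strictly complementary.

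The ingredients are old. The resulting estimate, Theorem 1, is an error bound of the kind introduced by Hoffman [8]; see [3, 4] for related bounds in terms of subdeterminants and circuits. Error bounds were used to identify zero variables by Facchinei et al. [5]. Rounding inside a unit cube is classical for totally unimodular systems [1] and for network flows [9], where a gap below one is known to suffice for exact recovery [2]. The move that we make inside the cell is the usual purification step. The elimination procedure, and the idea of showing that its correction is small, are from [11]. Our contribution is the choice of a grid tied to the gap, which makes these elementary devices sufficient for the whole theorem.

Section 2 contains the rounding argument and identifies the partition. Section 3 treats the elimination and derives the complexity bound. Section 4 comments on the hypotheses.

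## 2. Finding the optimal partition from a grid cell

Until Theorem 4 we assume that $A$, $b$ and $c$ are integral. Let $\Delta\geqslant1$ bound the absolute values of all subdeterminants of $A$. For a feasible point $z=(x,y,s)$ with gap $g$, we write

$$\varepsilon=2\Delta^2g,\qquad B=\{j:x_j\geqslant s_j\},\qquad N=\{j:x_j<s_j\}.$$

The equality constraints and the gap take the form $Mz=h$ and $g=f^{\mathrm T}z$, where

$$M=\begin{pmatrix}A&0&0\\0&A^{\mathrm T}&I_n\end{pmatrix},\qquad h=\begin{pmatrix}b\\c\end{pmatrix},\qquad f^{\mathrm T}=(c^{\mathrm T},-b^{\mathrm T},0).$$

A nonzero subdeterminant of $M$ is the product of one of $A$ and one of $(A^{\mathrm T},I_n)$, an empty determinant being $1$. Each factor is at most $\Delta$ in absolute value, so the product is at most $\Delta^2$.

**Theorem 1.** *Let the data be integral, and let $z$ be feasible with $0<\varepsilon\leqslant1$. Then there is a complementary point $\hat z$ with $\|\hat z-z\|_\infty\leqslant\varepsilon$.*

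**Proof.** Let $q=\lceil1/\varepsilon\rceil$. Then $q<2/\varepsilon$, that is, $\Delta^2qg<1$. Consider the vectors $w$ with

$$Mw=qh,\qquad \lfloor qz\rfloor\leqslant w\leqslant\lceil qz\rceil,\qquad f^{\mathrm T}w\leqslant qg, \tag{3}$$

where rounding is componentwise. One such vector is $qz$. Choose one with as few nonintegral components as possible.

The columns of $M$ belonging to these components are linearly independent. Otherwise some $u\neq0$ supported on them has $Mu=0$, and after a change of sign $f^{\mathrm T}u\leqslant0$. Moving from $w$ along $u$ until one more component becomes an integer would then preserve (3) and contradict our choice. The nonintegral components thus solve a nonsingular subsystem of $Mw=qh$ with an integral right-hand side. By Cramer's rule, $dw$ is integral for some integer $d$ with $1\leqslant d\leqslant\Delta^2$.

Put $\hat z=w/q$. This point is within $1/q\leqslant\varepsilon$ of $z$ in every component. It is feasible, because $\lfloor qx\rfloor\geqslant0$ and $\lfloor qs\rfloor\geqslant0$. Hence (1) and (3) give

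$$0\leqslant f^{\mathrm T}(dw)\leqslant\Delta^2qg<1.$$

Since $f^{\mathrm T}(dw)$ is an integer, it is zero. Therefore $\hat z$ has zero gap. □

If no product $x_js_j$ is too small, then $\hat z$ is automatically strictly complementary.

**Theorem 2.** *Let the data be integral, and let $z$ be feasible with $x_js_j>\varepsilon^2$ for all $j$. Then Theorem 1 applies, its point $\hat z$ is strictly complementary, and $B=\sigma^*$. Moreover,*

$$s_j\leqslant\varepsilon\quad\text{for }j\in B,\qquad x_j\leqslant\varepsilon\quad\text{for }j\in N. \tag{4}$$

**Proof.** From $\varepsilon\geqslant g\geqslant x_1s_1>\varepsilon^2$ we get $0<\varepsilon<1$, so Theorem 1 applies. For each $j$, one of $\hat x_j$ and $\hat s_j$ is zero. Hence $\min(x_j,s_j)\leqslant\varepsilon$, which is (4). Since $x_js_j>\varepsilon^2$, it follows that $x_j>\varepsilon$ on $B$ and $s_j>\varepsilon$ on $N$. As $\|\hat z-z\|_\infty\leqslant\varepsilon$, we conclude that $\hat x_B>0$ and $\hat s_N>0$. By complementarity, $\hat s_B=0$ and $\hat x_N=0$. □

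## 3. Finding an interior point by elimination

The point $\hat z$ is needed only for the analysis. The point actually computed is the one defined in [11, Section 3], which we now recall. Let $A_B$ consist of the columns of $A$ indexed by $B$. Gaussian elimination finds a largest nonsingular submatrix $A_{IJ}$ of $A_B$, with row set $I$ and column set $J\subseteq B$. Any such submatrix may be used, and it is empty if $A_B$ has rank zero. Define $z^*=(x^*,y^*,s^*)$ by

$$x_J^*=x_J+A_{IJ}^{-1}A_{IN}x_N,\qquad x_{B\setminus J}^*=x_{B\setminus J},\qquad x_N^*=0, \tag{5}$$

$$y_I^*=y_I+A_{IJ}^{-\mathrm T}s_J,\qquad y_i^*=y_i\ \text{ for }i\notin I,\qquad s^*=c-A^{\mathrm T}y^*. \tag{6}$$

These corrections solve systems (12) and (13) of [11] after the dependent rows and columns have been deleted.

**Theorem 3.** *Let the data be integral, and let $z$ be feasible with*

$$x_js_j>n\Delta\varepsilon^2=4n\Delta^5g^2\qquad\text{for all }j. \tag{7}$$

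*Then $B=\sigma^*$, and $z^*$ is strictly complementary. More precisely,*

$$A_Bx_B^*=b,\qquad s_B^*=0,\qquad x_B^*>0,\qquad s_N^*>0.$$

**Proof.** Theorem 2 gives $B=\sigma^*$ and a feasible point $\hat z$ with $\hat x_N=0$ and $\hat s_B=0$. Hence

$$A_Bx_B^*-b=A_B(x_B^*-\hat x_B),\qquad s_B^*=A_B^{\mathrm T}(\hat y-y^*).$$

By (5) and (6), the first vector vanishes on $I$ and the second on $J$. The rows $I$ span the row space of $A_B$, and the columns $J$ span its column space. Both vectors are therefore zero.

For the inequalities, let $T=A_{IJ}^{-1}A_{IN}$. Then

$$x_J^*=x_J+Tx_N,\qquad s_N^*=s_N-T^{\mathrm T}s_J.$$

By Cramer's rule, each entry of $T$ is, up to sign, a subdeterminant of $A$ divided by a nonzero integer. Its absolute value is thus at most $\Delta$. By (4), no component of $x_B$ or $s_N$ changes by more than $n\Delta\varepsilon$. By (4) and (7), each of these components exceeds $n\Delta\varepsilon$. Hence $x_B^*>0$ and $s_N^*>0$. □

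It remains to clear denominators and count operations. Write each entry of $A$, $b$ and $c$ as $p/r$, with integers $p$ and $r\geqslant1$. All that we use about the input length is

$$m,n\leqslant L\qquad\text{and}\qquad \prod(1+|p|)\,r\leqslant2^L,$$

where the product runs over all entries.

**Theorem 4** (Mehrotra and Ye [11]). *Let the data be rational with input length $L$, and consider an $O(n^3L)$ algorithm whose iterates are feasible and satisfy* (2). *At every iterate with*

$$(x^k)^{\mathrm T}s^k<\frac{\gamma}{4n^2}\,2^{-5L}, \tag{8}$$

*we have $\{j:x_j^k\geqslant s_j^k\}=\sigma^*$, and* (5)–(6) *define a strictly complementary point. Consequently, the optimal partition and points in the relative interiors of $\Theta_{\mathrm p}$ and $\Theta_{\mathrm d}$ are found in $O(n^3L)$ arithmetic operations.*

**Proof.** Let $R$ be the diagonal matrix whose $i$th entry is the product of the denominators in row $i$ of $A$. Let $\rho$ be the product of the denominators in $b$ and $c$. The substitution

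$$(A,b,c)\mapsto(RA,\ \rho Rb,\ \rho c),\qquad (x,y,s)\mapsto(\rho x,\ \rho R^{-1}y,\ \rho s)$$

makes the data integral and multiplies the gap by $\rho^2$. It preserves feasibility, inequality (2) and the sets $B$ and $\sigma^*$, and it commutes with (5)–(6).

A determinant is bounded by the product of the $\ell_1$-norms of its rows. For the matrix $RA$ we may therefore take $\Delta=\prod(1+|p|)\,r$, with the product over the entries of $A$. Then $\Delta\rho\leqslant2^L$. By (8), the new gap $g$ satisfies $4n\Delta^5g<\gamma/n$. Thus (2) implies (7), and Theorem 3 applies.

The right-hand side of (8) is at least $2^{-CL}$ for a constant $C$, so the algorithm reaches (8) in $O(n^3L)$ operations. One elimination then suffices, at a cost of $O(mn^2)=O(n^2L)$ operations. □

## 4. Additional remarks

*The centrality condition*

Theorem 3 concerns a single feasible point, however it was obtained. In place of (2), it asks only that each product $x_js_j$ exceed a fixed multiple of the *square* of the gap. The exponent two cannot be increased. To see this, take $A=(1\ \ 1)$, $b=1$ and $c=0$, so that $\sigma^*=\{1,2\}$. For small $t>0$, the point

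$$x=(t/2,\ 1-t/2),\qquad y=-t,\qquad s=(t,t)$$

is feasible, with $g=t$ and $\min_jx_js_j=g^2/2$. Nevertheless, $B=\{2\}$.

*The scope of the argument*

The threshold (8) has the same order, $2^{-5L}/n^2$, as the one in the proof of Theorem 3 of [11]. For the partition alone the classical route gives a better constant, since it yields (4) with $\Delta g$ in place of $2\Delta^2g$. That route also extends to real data, with a condition number replacing $\Delta$, whereas our argument depends on integrality. Neither difference affects the $O(n^3L)$ theorem, which is a statement about rational data. Finally, Theorem 2 of [11] is a separate asymptotic result on a scaling-independent indicator. It plays no part in the complexity bound, and we have not treated it.

## References

[1] S. Baum and L.E. Trotter, Jr., "Integer rounding and polyhedral decomposition for totally unimodular systems," in: R. Henn, B. Korte and W. Oettli, eds., *Optimization and Operations Research* (Springer, Berlin, 1978) pp. 15–23.

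[2] R. Becker and A. Karrenbauer, "A combinatorial $\tilde O(m^{3/2})$-time algorithm for the min-cost flow problem," arXiv:1312.3905 (2013).

[3] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming," *Mathematical Programming* 34 (1986) 251–264.

[4] D. Dadush, B. Natura and L.A. Végh, "Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers," arXiv:2009.04942 (2020).

[5] F. Facchinei, A. Fischer and C. Kanzow, "On the identification of zero variables in an interior-point framework," *SIAM Journal on Optimization* 10 (2000) 1058–1078.

[6] A.J. Goldman and A.W. Tucker, "Theory of linear programming," in: H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, Princeton, NJ, 1956) pp. 53–97.

[7] O. Güler and Y. Ye, "Convergence behavior of interior-point algorithms," *Mathematical Programming* 60 (1993) 215–228.

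[8] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[9] D. Kang and J. Payor, "Flow rounding," arXiv:1507.08139 (2015).

[10] K. Mehlhorn and S. Saxena, "A still simpler way of introducing the interior-point method for linear programming," arXiv:1510.03339 (2015).

[11] S. Mehrotra and Y. Ye, "Finding an interior point in the optimal face of linear programs," *Mathematical Programming* 62 (1993) 497–515.

[12] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach* (Wiley, Chichester, 1997).

[13] T. Terlaky, "An easy way to teach interior-point methods," *European Journal of Operational Research* 130 (2001) 1–19.

[14] Y. Ye, "On the finite convergence of interior-point algorithms for linear programming," *Mathematical Programming* 57 (1992) 325–335.

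[15] Y. Ye, *Interior Point Algorithms: Theory and Analysis* (Wiley, New York, 1997).
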